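\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Limits of Exact Error Correction in Robust Group Subspace Recovery: A Square-Root Gain from Fusion on Large Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust Group Subspace Recovery (RoGSuRe) fuses $T$ data modalities through a non-convex program that is meant to remove sparse errors while it clusters. Its guarantee covers only error-free data. We bound how much corruption the global minimizers of this program can remove exactly. Let $n$ points be drawn uniformly from each of several fixed independent $d$-dimensional subspaces, independently across modalities, with $d\ge2$ and $n\to\infty$. For errors chosen independently of the data, one coordinate of one modality tolerates a total error of order at most $\kappa d^{3/2}/n$, up to a geometric factor, however the error term is weighted. Here $\kappa$ is explicit, and equals $\sqrt T$ for the pure group penalty and $1$ without fusion. For subspaces with redundant coordinates, a global recovery guarantee matches this bound in $n$ and $\kappa$. For an explicit family it matches up to an absolute constant. We also bound the total correctable error for deterministic unit-norm data with $n\ge20d$. Finally, we give examples with many subspaces that satisfy the RoGSuRe guarantee, but in which one arbitrarily small error forces every global minimizer, for every weight, to link different clusters or return an empty graph.
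\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{elf-representation} is a standard way to uncover a union of subspaces. In Sparse Subspace Clustering \cite{ssc}, each sample is expressed through the others with coefficients of least $\ell_1$ norm. When the samples carry sparse errors, the dictionary is corrupted as well. Robust Subspace Recovery (RoSuRe) \cite{bk,bpk} therefore optimizes over the cleaned data and the coefficients together. Ghanem, Panahi, Krim and Kerekes \cite{src} extended it to $T$ modalities by coupling the coefficient matrices through a group norm. They called the method RoGSuRe, and applied it to audio and magnetic signatures of vehicles.

Theorem 1 of \cite{src} gives a condition on angles and inradii under which no sample uses a sample of another cluster. It concerns clean data and the convex program with no error term. For data of low quality, \cite{src} argues informally that fusion brings an improvement by a factor $T$. This leaves two questions. How much more corruption can the fused program remove than RoSuRe run on each modality? And does the clustering guarantee extend to the robust program?

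The closest earlier result is Theorem 1 of Bian and Krim \cite{bk}. It is a sufficient condition for exact recovery in one modality, for a variant whose coefficient matrix is constrained to have small diagonal blocks. The condition quantifies over all perturbations of the data and gives no explicit error level. Haeffele, You and Vidal \cite{hyv} showed that, when the embedding is learned in deep subspace clustering, self-representation losses favor degenerate solutions obtained by rescaling and duplicating points. Our upper bounds use these two devices, although here each change to the data must be paid for. The geometric analysis of Soltanolkotabi and Cand\`es \cite{sc}, whose random model and dual certificates we use, has been extended to corrupted data in \cite{wx,cjw}. These works treat convex programs with a fixed dictionary, as does the analysis of gains from group sparsity in \cite{owj}. We know of no earlier matching bounds on the errors corrected by RoSuRe or RoGSuRe, even for $T=1$.

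We answer the first question for exact correction, on large uniform samples from fixed independent subspaces with redundant coordinates. With $n$ samples per cluster, the total error that one coordinate tolerates is of order $1/n$. The pure group penalty multiplies it by a factor of order $\sqrt T$, and no choice of the parameters does better. For comparison, Robust Principal Component Analysis corrects a constant fraction of randomly placed errors of any size in an incoherent low-rank matrix \cite{rpca}. Most of our work goes into the matching guarantee, which has to exclude every competing solution of a non-convex problem. We answer the second question in the negative, by an example with many subspaces and a single corrupted entry.

Section II states the model and the bounds. Section III presents the examples, and Section IV concludes. The proofs are in the appendices.

\section{Error correction in subspace-based fusion}
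\subsection{Problem Formulation}

There are $N=Pn$ samples, divided into $P$ clusters of size $n$ and observed in $T$ modalities. If sample $j$ belongs to cluster $I$, its clean value $l_j(t)$ is a unit vector in a $d$-dimensional subspace $S^I(t)\subset\R^{m_t}$. These vectors are the columns of $L_0(t)$, and we observe $X(t)=L_0(t)+E_0(t)$. A matrix symbol without $t$ denotes the whole collection, and $\|\cdot\|_1$ sums absolute values over all entries and modalities. A \emph{row} of $E_0$ is a row of some $E_0(t)$, so it lists the errors in one coordinate of one modality. Standard basis vectors are written $e_i$.

For $\rho\ge0$, put $\alpha=1/(1+\rho\sqrt T)$ and
\[
\phi(v)=\alpha\sqrt T\|v\|_2+(1-\alpha)\|v\|_1,\qquad v\in\R^T.
\]
Let $w_{kj}=(W_{kj}(t))_{t=1}^T$ and $\Phi(W)=\sum_{k,j}\phi(w_{kj})$. We study
\begin{equation}\label{prog}
\begin{aligned}
&\min_{L,W}\ \Phi(W)+\lambda\|X-L\|_1\\
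&\ \text{s.t. } L(t)=L(t)W(t),\quad W_{jj}(t)=0.
\end{aligned}
\end{equation}
This is the RoGSuRe program \cite[Eqn.~(10)]{src}, with its objective divided by $\rho+T^{-1/2}$ and $\lambda>0$ rescaled accordingly. The case $T=1$ is RoSuRe. The gain from fusion will turn out to be
\begin{equation}
\kappa=\phi(e_1)=1+\alpha(\sqrt T-1)=\frac{(1+\rho)\sqrt T}{1+\rho\sqrt T}.
\end{equation}
We have $\phi(\mathbf 1)=T$ and
\begin{equation}\label{phi}
\|v\|_1\le\phi(v)\le\min\{\kappa\|v\|_1,\sqrt T\|v\|_2\}.
\end{equation}
Let $f(L)$ be the least value of $\Phi(W)$ over the $W$ that are feasible for $L$, or $\infty$ if there are none. Expressing a unit vector through unit vectors requires coefficients of $\ell_1$ norm at least one, so $f(L_0)\ge NT$.

\subsection{Theoretical Discussion}

\begin{definition}
The error $E_0$ is \emph{corrected} if some global minimizer of \eqref{prog} has $L=L_0$. It is \emph{uniquely corrected} if, in addition, every global minimizer has $L=L_0$ and a \emph{block-diagonal} $W$, meaning that $w_{kj}=0$ whenever $k$ and $j$ are in different clusters.
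\end{definition}

\begin{definition}
In the \emph{semi-random model}, $d\ge2$ and the $l_j(t)$ are independent and uniform on the unit spheres of their subspaces. The parameters $P,d,T,\rho$ are fixed and $n\to\infty$.
\end{definition}

\begin{definition}\label{red}
Suppose the subspaces are independent, that is, their sum is direct in each modality. Sets of coordinates $R(t)\subset[m_t]$ are \emph{$\beta_-$-redundant} if, for each $t$, there are linear maps $Q^I:\R^{m_t}\to S^I(t)$ as follows. The map $Q^I$ is the identity on $S^I(t)$. It vanishes on the other subspaces and on $e_i$ for $i\in R(t)$. With $Q=\sum_IQ^I$, every $i\notin R(t)$ satisfies
\[
\sum_I\|Q^Ie_i\|_2\le1/\beta_-,\qquad \|(Qe_i)_{R(t)}\|_1\le1/2.
\]
\end{definition}

Redundancy says that the other coordinates stably determine those in $R(t)$. Section III shows that small sets of coordinates are redundant for orthogonal incoherent subspaces. Let $\beta_+$ be any number such that each $S^I(t)$ has an orthonormal basis of vectors with $\ell_1$ norm at most $\beta_+$. One can always take $\beta_+=\max_t\sqrt{m_t}$. Put
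\[
\eta_\pm=d^{3/2}\beta_\pm/n,\qquad c_0=10^{-5}.
\]
We have not tried to optimize numerical constants.

\begin{theorem}\label{main}
Consider the semi-random model on fixed independent subspaces. The errors below are deterministic and may depend on $n$.

(a) Suppose $E_0$ has a row of $\ell_1$ norm $A>0$. The probability that $E_0$ is corrected for at least one $\lambda$ is at most
\[
10^4\,\kappa\,\eta_+/A+o(1),
\]
uniformly in $E_0$.

(b) Suppose the sets $R(t)$ are $\beta_-$-redundant. There is an $E_0$ in which every row indexed by $R(t)$, in every modality $t$, has $\ell_1$ norm $c_0\kappa\eta_-/200$, and which is uniquely corrected at $\lambda=256/\eta_-$ with probability tending to one.
\end{theorem}

Part (a) comes from two conflicting demands on $\lambda$. Replacing $2d$ samples of a cluster by long basis vectors makes all the other samples cheap to represent. To prevent this, $\lambda$ must be at least of order $1/\eta_+$. On the other hand, the errors in a row can be left in place and expressed through two deliberately corrupted samples, at a cost of order $\kappa$. To prevent this, $\lambda A$ must be at most of order $\kappa$. Fusion helps because a coefficient that only one modality needs costs $\kappa$ times more, per modality, than one that all of them share.

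Part (b) follows from an explicit sufficient condition. Let $c_{jk}(t)=\ip{l_j(t)}{l_k(t)}$ if $j$ and $k$ are in the same cluster, and $c_{jk}(t)=0$ otherwise. Define $\sigma\ge0$ by
\[
\sigma(j,k)^2=1-\frac1T\sum_tc_{jk}(t)^2 .
\]
Within a cluster, $\sigma$ is a multiple of the Frobenius distance between the tuples $(l_j(t)l_j(t)^\top)_t$, and is at most one. Between clusters it equals one. It therefore satisfies the triangle inequality. Diameters refer to $\sigma$.

\begin{theorem}\label{suff}
Fix $\tau>0$. Consider the semi-random model on independent subspaces with $\beta_-$-redundant sets $R(t)$. The subspaces, the sets, $m_t$ and $\beta_-$ may vary with $n$. With probability tending to one, $\lambda=256/\eta_-$ uniquely corrects every $E_0$ with the following properties.

(i) Each $E_0(t)$ is supported on the rows $R(t)$, and its columns have $\ell_1$ norm at most $c_0\eta_-$.

(ii) The rows of $E_0$ with two or more nonzero entries, taken over all modalities, have disjoint supports. For each such row $a$ and each subset $J$ of its support with $|J|\ge2$,
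\[
\diam J\ge2\tau,\qquad \sum_{j\in J}|a_j|\le c_0(\kappa-1)\eta_-(\diam J)^2.
\]
\end{theorem}

Thus the gain from fusion is realized when the errors in a row fall on dissimilar samples. Condition (ii) is empty if each row has at most one error. The next bound needs neither randomness nor independence.

\begin{theorem}\label{det}
Take any subspaces and any unit-norm clean data with $n\ge20d$. If
\[
\|E_0\|_1>200\,PT\,d^{3/2}\beta_+,
\]
then there is an $L$ with $\|X-L\|_1<\|E_0\|_1$ and with $f(L)<f(L_0)$ for every $\rho$. Hence no choice of $\lambda$ and $\rho$ corrects $E_0$.
\end{theorem}

The right side does not grow with $n$, and per modality it does not grow with $T$. Beyond it, the true decomposition loses in both terms of the objective at once.

\section{Extremal examples}
\subsection{Subspaces on Which the Bounds Meet}

Suppose that, in each modality, the subspaces are mutually orthogonal and an orthonormal basis $U$ of their sum has rows of squared norm at most $\mu$. Let $|R|\le1/(3\mu)$, so that $U_{R^c}^\top U_{R^c}\succeq\frac23\mathrm{Id}$. Put
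\[
Qx=U(U_{R^c}^\top U_{R^c})^{-1}U_{R^c}^\top x_{R^c},
\]
and let $Q^Ix$ be the component of $Qx$ in $S^I(t)$. Then $\|Qe_i\|_2\le\frac32\sqrt\mu$ and $\|Qe_i\|_\infty\le\frac32\mu$. Hence $R$ is redundant with
\begin{equation}\label{coh}
\beta_-=2/(3\sqrt{P\mu}).
\end{equation}
When $\mu\le1/3$, the two parts of Theorem~\ref{main} therefore differ by a factor that depends only on $P$, $\mu$ and $\max_tm_t$.

For \emph{block subspaces}, the factor is an absolute constant. Divide $m=Pdq$ coordinates into $Pd$ blocks of size $q$, a multiple of three. Span each subspace by the indicator vectors of its own $d$ blocks, so that $\beta_+=\sqrt q$. Let $R(t)$ contain one third of each block, and let $Q$ fill each block with the mean of its entries outside $R(t)$. This gives $\beta_-=\frac23\sqrt q$.

Let $A^*$ be the supremum of the row $\ell_1$ norms of deterministic errors that are corrected, for some $\lambda$, with probability at least $1/2$. For block subspaces and large $n$, Theorem~\ref{main} gives
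\[
A^*\asymp\kappa\,d^{3/2}\sqrt q/n,
\]
with absolute constants. Table~\ref{tab} lists the cases. In particular, any fixed $\rho>0$ caps the gain, however many modalities are added.

\begin{table}[htbp]
\caption{Correctable error per row for block subspaces}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
Method & Order of $A^*$, in units of $d^{3/2}\sqrt q/n$\\ \hline
RoSuRe on each modality & $1$\\ \hline
RoGSuRe, $\rho>0$ & $\min\{\sqrt T,\,1+1/\rho\}$\\ \hline
RoGSuRe, $\rho=0$ & $\sqrt T$\\ \hline
\end{tabular}
\end{table}

The same subspaces show that Theorem~\ref{det} is sharp up to an absolute constant. Take $m\ge3N$. In each modality, give each sample one error of size $c_0\eta_-$ in its own row of $R(t)$. Theorem~\ref{suff} applies, and $\|E_0\|_1=\frac23c_0PTd^{3/2}\beta_+$.

\subsection{Loss of the Subspace Detection Property}

For independent subspaces, a failure to correct errors need not spoil the clustering. The guarantee of \cite{src}, however, also covers dependent subspaces. Its hypothesis is
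\begin{equation}\label{srccond}
\max_t\cos^2\theta(t)<\min_jr^2(P_{-j}).
\end{equation}
Here $\theta(t)$ is the smallest angle between distinct subspaces of modality $t$. For $j$ in cluster $I$, the body $P_{-j}$ is the convex hull of the tuples $(\xi_tl_k(t))_t$ with $\|\xi\|_2\le1$ and $k\ne j$ in cluster $I$. Its inradius $r$ is taken in $\prod_tS^I(t)$.

\begin{theorem}\label{detect}
Consider the semi-random model on $P\ge2\cdot10^6m^2$ fixed subspaces of $\R^m$ in each modality. Suppose that any two subspaces of a modality meet only at the origin, and that those of the first modality span $\R^m$. Suppose also that the orthogonal projector onto $S^1(1)$ has diagonal entries at most $1/3$. Let $E_0$ have one nonzero entry $a$, at a fixed position in the first modality and first cluster, with $0<|a|\le c_0d^{3/2}/n$. With probability tending to one:

(a) the clean data satisfy \eqref{srccond};

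(b) for every $\lambda>0$, every global minimizer of \eqref{prog} has either $W=0$ or a $W$ that is not block-diagonal.
\end{theorem}

Such subspaces exist whenever $m\ge3d$: take a projector with constant diagonal for $S^1(1)$, and choose the others generically. Thus \eqref{srccond} does not guarantee a nonzero block-diagonal solution of the robust program at any positive error level, even if $\lambda$ is tuned with knowledge of the answer.

\section{Conclusion}

On large uniform samples from fixed independent subspaces with redundant coordinates, the error that RoGSuRe corrects exactly in one coordinate is of order $\kappa/n$, and the gain from fusion is at best of order $\sqrt T$. With many dependent subspaces, a single error can also destroy the subspace detection property for all $\lambda$. These statements concern global minimizers and exact recovery. They do not describe the iterates of the algorithm in \cite{src}, and they do not exclude good approximate clustering. Our probabilistic proofs need $n$ to be at least exponential in $dT$. Sharp bounds for smaller samples, where only Theorem~\ref{det} applies, remain open.

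\appendices
\section{The Clean Problem}\label{A}

Decreasing $\tau$ weakens the hypothesis of Theorem~\ref{suff}, so throughout we fix $0<\tau\le(dT)^{-3/2}$.

We first record a small-ball bound. Let $j\ne k$ be in one cluster, and condition on sample $j$. The variable $c_{jk}(t)^2$ is distributed as $g_1^2/\|g\|_2^2\le g_1^2/(g_1^2+g_2^2)$, with $g$ standard Gaussian in $\R^d$. So $1-c_{jk}(t)^2$ stochastically dominates $\sin^2(\pi Y/2)\ge Y^2$, with $Y$ uniform on $[0,1]$. Since $\mathbb Ee^{-Y^2/(2x)}\le\sqrt{\pi x/2}$, Chernoff's bound gives
\begin{equation}\label{ball}
\Pr\{\sigma(j,k)^2\le x\}\le(e\pi x/2)^{T/2}\le(5x)^{T/2}.
\end{equation}

There is a sequence $\epsilon=\epsilon_n\to0$ such that, with probability tending to one, the following hold in each cluster $I$.
\begin{itemize}
\item[(G1)] For any unit vectors $y(t)\in S^I(t)$, at least $20$ samples $k$ satisfy $\max_t\|l_k(t)-y(t)\|_2\le\epsilon$. No two samples are parallel in any modality.
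\item[(G2)] For each $t$, every $1$-Lipschitz function of $l_j(t)$ has sample mean within $\epsilon$ of its expectation.
\item[(G3)] For each $k$ and $t$, at most $49n/d^2$ samples $j$ have $|c_{jk}(t)|>1/2$, and at most $3\tau n$ have $\sigma(j,k)<\tau$.
\end{itemize}
The first two follow from the law of large numbers on fine finite partitions of the product of spheres. The third follows from $\mathbb Ec_{jk}(t)^4\le3/d^2$, \eqref{ball}, Hoeffding's inequality and a union bound. Call this event $\mathcal G$. It depends only on the coordinates of the samples inside their subspaces, and is invariant under permutations within a cluster. In the semi-random model we work on $\mathcal G$, with $n$ large.

By (G1), $\max_k\ip z{l_k(t)}\ge(1-\epsilon^2/2)\|z\|_2$ for $z\in S^I(t)$, even after $19$ samples are deleted. Duality then gives:
\begin{itemize}
\item[(G4)] Every $y\in S^I(t)$ is a combination of the samples of cluster $I$, avoiding any $19$ prescribed ones, with coefficients of $\ell_1$ norm at most $2\|y\|_2$.
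\end{itemize}

Fix $j$ in cluster $I$. Put $\bar l_k(t)=l_k(t)$ for $k$ in that cluster, and $\bar l_k(t)=0$ otherwise. A column of coefficients $w$ has parts $w_k\in\R^T$, with $w_j=0$, and parts $w(t)\in\R^N$. Let $f_j$ be the minimum of $\Phi(w)=\sum_k\phi(w_k)$ subject to
\begin{equation}\label{clean}
l_j(t)=\sum_kw_k(t)\bar l_k(t)\quad\text{for all }t.
\end{equation}
For independent subspaces, $f(L_0)=\sum_jf_j$ and every optimal $W$ is block-diagonal. Define $\Psi_j=\Psi_j'+\Psi_j''$, where
\begin{align*}
\Psi_j'(w)&=\sum_t(\|w(t)\|_\infty-1)_+,\\
\Psi_j''(w)&=\alpha\sqrt T\sum_{k:\,\sigma(j,k)\ge\tau}\sigma(j,k)^2\|w_k\|_2 .
\end{align*}
These measure the use of large coefficients and of distant samples. Since $\|c_{jk}\|_2\le\sqrt T(1-\sigma(j,k)^2/2)$, every $v\in\R^T$ satisfies
\begin{equation}\label{slack}
\phi(v)-\sum_t|v_tc_{jk}(t)|\ge\tfrac12\alpha\sqrt T\sigma(j,k)^2\|v\|_2 .
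\end{equation}

\begin{lemma}\label{Lclean}
We have $T\le f_j\le T(1+\epsilon^2)$. If $w$ satisfies \eqref{clean}, then $\Phi(w)-f_j\ge\Psi_j(w)/6$. If moreover $\Phi(w)=f_j$, all entries of $w$ have modulus less than one.
\end{lemma}

\begin{proof}
By duality there are $z(t)\in S^I(t)$ with the following properties. The numbers $\zeta_t=\ip{z(t)}{l_j(t)}$ sum to $f_j\ge T$. For $k\ne j$, the vector $b_k=(\ip{z(t)}{\bar l_k(t)})_t$ satisfies $\ip{b_k}v\le\phi(v)$ for all $v$. Applying (G1) to the directions of the $z(t)$ gives, for $v\ge0$,
\[
\sum_t\zeta_tv_t\le\sum_t\|z(t)\|_2v_t\le(1+\epsilon^2)\phi(v).
\]
The choice $v=\mathbf1$ bounds $f_j$. Let $z^\perp(t)=z(t)-\zeta_tl_j(t)$. The same choice and the triangle inequality in the plane give
\[
\sum_t\|z^\perp(t)\|_2\le T\sqrt{(1+\epsilon^2)^2-1}\le2T\epsilon.
\]
For $v=\mathbf1\pm\epsilon e_t$ we have $\phi(v)\le T\pm\epsilon+\epsilon^2$, which gives $|\zeta_t-1|\le4T\epsilon$. Hence $|b_k(t)-c_{jk}(t)|\le6T\epsilon$.

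Now $\Phi(w)-f_j=\sum_k(\phi(w_k)-\ip{b_k}{w_k})$, and all terms are nonnegative. Once $6T\epsilon\le\alpha\tau^2/4$, inequality \eqref{slack} yields
\begin{equation}\label{psi2}
\Phi(w)-f_j\ge\Psi_j''(w)/4.
\end{equation}
If all entries of $w$ have modulus less than one, we are done. Otherwise let $|w_k(t)|\ge1$, and put $x=\Phi(w)-T$. Then
\[
x=\sum_s(\|w(s)\|_1-1)+\alpha\sum_q(\sqrt T\|w_q\|_2-\|w_q\|_1),
\]
again with nonnegative terms. So $x\ge\Psi_j'(w)$ and $x\ge\sum_{q\ne k}|w_q(t)|$. Cauchy--Schwarz on the coordinates other than $t$ gives
\[
\sqrt T\|v\|_2-\|v\|_1\ge\tfrac1{2T}\|v\|_1-\tfrac32|v_t|,
\]
and this also holds for $T=1$. Let $H=\sum_s(1-c_{jk}(s)^2)^{1/2}$, which is positive by (G1). It is the sum of the distances from $l_j(s)$ to the span of $\bar l_k(s)$, so
\[
H\le\sum_{q\ne k}\|w_q\|_1\le5Tx/\alpha .
\]
We claim that $f_j-T\le4T\epsilon H$. For $H\ge\epsilon$ this follows from the bound on $f_j$. For $H<\epsilon$, sample $k$ is in cluster $I$. Since $0\le\zeta_s\le2$,
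\begin{align*}
T\ge\|b_k\|_1&\ge\sum_s\zeta_s|c_{jk}(s)|-2T\epsilon H\\
&\ge f_j-2H^2-2T\epsilon H,
\end{align*}
and the claim follows. Thus $f_j-T\le20T^2\epsilon x/\alpha\le x/2$ for large $n$. Therefore $\Phi(w)-f_j\ge x/2$, which is positive and at least $\Psi_j'(w)/2$. Together with \eqref{psi2}, this proves the lemma.
\end{proof}

Let $W_0$ be the block-diagonal matrix of least Frobenius norm whose columns attain the $f_j$. Put $u_j(t)=\sum_q|(W_0)_{jq}(t)|$. Column $q$ of $W_0(t)$ has $\ell_1$ norm at most $f_q-(T-1)\le2$. The matrix $W_0$ is unique, and the samples of a cluster are exchangeable. Hence
\begin{equation}\label{usage}
\mathbb E[u_j(t)1_{\mathcal G}]\le2 .
\end{equation}

\section{Proofs of Theorems \ref{det} and \ref{main}(a)}

Both proofs use the following construction. Let $o_1(t),\dots,o_d(t)$ be the basis of $S^I(t)$ in the definition of $\beta_+$. Replace $2d$ samples of cluster $I$ by two copies of each tuple $(4\sqrt d\,o_i(t))_t$, and call them \emph{anchors}. An anchor is represented by its copy at cost $T$. By \eqref{phi} and Cauchy--Schwarz, a tuple $y(t)\in S^I(t)$ with $\max_t\|y(t)\|_2\le s$ is represented by the anchors at cost at most $sT/4$. Since $\|l_j(t)\|_1\le\sqrt d\beta_+$, placing anchors in all clusters changes the data in $\ell_1$ norm by at most
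\begin{equation}\label{anchor}
10PTd^{3/2}\beta_+ .
\end{equation}

\begin{proof}[Proof of Theorem \ref{det}]
Let $E_j$ be the error on sample $j$, over all modalities. In each cluster select the $\lceil n/10\rceil\le0.15n$ samples with largest $\|E_j\|_1$. Give each selected $j$ its own unselected partner $k$ in the cluster, and set
\[
L_j=l_j+E_j,\qquad L_k=l_k+E_j/2.
\]
Turn $2d$ further samples into anchors, and give all others their clean values. We have
\[
L_j=2L_k+(l_j-2l_k),\qquad L_k=\tfrac12L_j+(l_k-\tfrac12l_j).
\]
Representing the bracketed terms by anchors, each pair costs at most $(2+\frac34+\frac12+\frac38)T<4T$. Hence
\[
f(L)\le(0.1+0.6+0.25)NT<f(L_0).
\]
Each pair lowers $\|X-L\|_1$ by at least $\|E_j\|_1/2$. By \eqref{anchor},
\[
\|X-L\|_1\le0.95\|E_0\|_1+10PTd^{3/2}\beta_+<\|E_0\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
If $\lambda$ corrects $E_0$, every $L$ satisfies
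\begin{equation}\label{opt}
\lambda(\|E_0\|_1-\|X-L\|_1)\le f(L)-f(L_0).
\end{equation}
First let $L$ be $L_0$ with anchors. For $n\ge8d$ we have $f(L)\le NT/2$. So \eqref{anchor} and \eqref{opt} give $\lambda\ge1/(20\eta_+)$.

Next let $a$ be row $i$ of $E_0(t)$, with $\|a\|_1=A$. Choose the two indices $k_1,k_2$ with smallest $|a_k|$, breaking ties by index. Let $v$ equal $A/4$ at these indices and agree with $a$ elsewhere. Then $\|v\|_1\le3A/2$, and $\|a-v\|_1\le3A/4$ for $N\ge8$. Form $L$ by adding $v$ to row $i$ of $L_0(t)$. By \eqref{opt},
\begin{equation}\label{need}
f(L)-f(L_0)\ge A/(80\eta_+).
\end{equation}

We now bound $f(L)$ from above. For each sample $q$, choose $k\in\{k_1,k_2\}\setminus\{q\}$. By (G4), $l_k(t)=L_0(t)p$ with $\|p\|_1\le2$, where $p$ avoids $q$, $k_1$, $k_2$ and the fewer than $16$ samples with $|a_j|>A/16$. Then $|v^\top p|\le A/8$. The vector $g=(e_k-p)/(A/4-v^\top p)$ satisfies
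\[
L_0(t)g=0,\quad v^\top g=1,\quad g_q=0,\quad\|g\|_1\le24/A.
\]
Let $w$ be column $q$ of $W_0(t)$. Replacing it by $w+(v_q-v^\top w)g$ gives a valid representation of column $q$ of $L(t)$. By \eqref{phi},
\[
f(L)-f(L_0)\le\frac{24\kappa}A\sum_j|v_j|(1+u_j(t)).
\]
The right side does not involve $\lambda$. By \eqref{usage}, its product with $1_{\mathcal G}$ has expectation at most $108\kappa$. By Markov's inequality, \eqref{need} has probability at most $8640\kappa\eta_+/A+\Pr(\mathcal G^c)$.
\end{proof}

\section{Proof of Theorem \ref{suff}}

We compare an arbitrary feasible pair with the true one. Lemmas~\ref{Lproj} and~\ref{Lkey} bound the saving from moving samples within the subspaces. Lemma~\ref{Lrow} bounds the saving from leaving errors in place.

\begin{lemma}\label{Lproj}
Let $h_1,\dots,h_r\in\R^d$. Let $\Pi$ be the Euclidean projection onto $K=\{z:|\ip{h_i}z|\le1/2\text{ for all }i\}$. On the unit sphere, $\gamma(x)=\ip x{x-\Pi x}$ is $2$-Lipschitz and has mean at most $3d^{-3/2}\sum_i\|h_i\|_2$.
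\end{lemma}

\begin{proof}
The map $F(x)=x-\Pi x$ is $1$-Lipschitz and vanishes at zero, which gives the first claim. By the divergence theorem, the mean of $\gamma$ is $1/d$ times the mean of $\operatorname{div}F$ on the unit ball. Near almost every $x$, the map $\Pi$ is the projection onto the affine hull of a face of $K$ (compare \cite{mw}). So $\operatorname{div}F(x)$ is the codimension of that face. This is at most the number of $i$ with $|\ip{h_i}{\Pi x}|=1/2$.

Let $\Pi_i$ be the projection with constraint $i$ removed. If $|\ip{h_i}{\Pi_ix}|<1/2$, then $\Pi x=\Pi_ix$ and constraint $i$ is not tight. The function $\ip{h_i}{\Pi_ix}$ is odd and $\|h_i\|_2$-Lipschitz. The first $d$ coordinates of a uniform point on the unit sphere of $\R^{d+2}$ are uniform in the ball. On that sphere, L\'evy's inequality \cite{ledoux} states that a $1$-Lipschitz function deviates from its median by at least $s$ with probability at most $2e^{-ds^2/2}$. So constraint $i$ is tight with probability at most
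\[
2\exp\bigl(-d/(8\|h_i\|_2^2)\bigr)\le3\|h_i\|_2/\sqrt d .
\]
Summing over $i$ proves the lemma.
\end{proof}

Let $(L,W)$ be feasible, and write $w^j$ for column $j$ of $W$. Put $\Delta=L-L_0$ and
\[
D=\sum_{I,k,t}\|Q^I\Delta_k(t)\|_2,\qquad\Psi(W)=\sum_j\Psi_j(w^j).
\]

\begin{lemma}\label{Lkey}
Every feasible pair satisfies
\[
\Phi(W)-f(L_0)\ge\tfrac1{12}\Psi(W)-64nd^{-3/2}D.
\]
\end{lemma}

\begin{proof}
Fix $j$ in cluster $I$ and let $w=w^j$. Put $\delta_k(t)=Q^I\Delta_k(t)$, $D_k=\sum_t\|\delta_k(t)\|_2$ and $y_k(t)=\bar l_k(t)+\delta_k(t)$. Applying $Q^I$ to the constraint gives
\begin{equation}\label{y}
y_j(t)=\sum_kw_k(t)y_k(t).
\end{equation}
Let $D_*=\alpha\tau^2/(96\sqrt T)$, which does not depend on $n$.

\emph{Case 1: $D\le D_*$.} The residual of $w$ in \eqref{clean} is $\sum_kw_k(t)\delta_k(t)-\delta_j(t)$. By (G4), some $\tilde w=w+p$ with $p_j=0$ satisfies \eqref{clean}, and
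\[
\|p\|_1\le2D_j+2\sum_k\|w_k\|_1D_k .
\]
As $D\le1/4$, this implies $\|p\|_1\le4D_j+4\sum_k\|\tilde w_k\|_1D_k$.

Let $x=\Phi(\tilde w)-f_j\ge0$. By Lemma~\ref{Lclean}, $\|\tilde w_k\|_1\le2T+x$ for all $k$, and $\|\tilde w_k\|_1\le6x/(\alpha\tau^2)$ when $\sigma(j,k)\ge\tau$. Hence
\[
\|p\|_1\le8T\sum_{k:\,\sigma(j,k)<\tau}D_k+\frac{24Dx}{\alpha\tau^2}.
\]
The function $\Phi-\Psi_j/12$ is $2\sqrt T$-Lipschitz in the $\ell_1$ norm. Using Lemma~\ref{Lclean} again,
\begin{align*}
\Phi(w)-f_j-\tfrac1{12}\Psi_j(w)&\ge x/2-2\sqrt T\|p\|_1\\
&\ge-16T^{3/2}\sum_{k:\,\sigma(j,k)<\tau}D_k .
\end{align*}
By (G3), the right side sums over all $j$ to at least $-48T^{3/2}\tau nD\ge-48nd^{-3/2}D$.

\emph{Case 2: $D>D_*$.} Fix $t$, and call $k$ \emph{large} if $\|\delta_k(t)\|_2>1/8$. Apply Lemma~\ref{Lproj} in $S^I(t)$ to the vectors $y_k(t)$ with $k$ large. They have $\|y_k(t)\|_2\le9\|\delta_k(t)\|_2$, and they are the same for all $j$ in cluster $I$.

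Let $z=\Pi l_j(t)$. Since $0\in K$, we have $\|z\|_2^2\le\ip z{l_j(t)}$, that is, $\|z-l_j(t)/2\|_2\le1/2$. Thus
\[
|\ip z{y_k(t)}|\le\tfrac12(1+|c_{jk}(t)|)+\|\delta_k(t)\|_2 .
\]
Let $s_j(t)$ be the largest $\|\delta_k(t)\|_2$ over the $k$ that are not large and have $|c_{jk}(t)|>1/2$, or zero if there are none. Put $b_k(t)=\ip z{y_k(t)}/(1+s_j(t))$. Then
\begin{equation}\label{b}
|b_k(t)|\le\tfrac34+\tfrac14|c_{jk}(t)|\le1\quad\text{for all }k.
\end{equation}
Indeed, if $k$ is large, then $|b_k(t)|\le1/2$. If $k$ is not large and $|c_{jk}(t)|\le1/2$, then $\|\delta_k(t)\|_2\le(1-|c_{jk}(t)|)/4$. In the remaining case, $1-|b_k(t)|\ge(1-|c_{jk}(t)|)/(2+2s_j(t))$.

Pairing \eqref{y} with $z$ gives $\sum_kw_k(t)b_k(t)\ge1-g_j(t)$, where
\[
g_j(t)=\gamma(l_j(t))+s_j(t)+\|\delta_j(t)\|_2\ge0.
\]
Put $x_j=\Phi(w)-T+\sum_tg_j(t)$. By \eqref{b},
\[
\|w(t)\|_1\ge\max\{1-g_j(t),\|w(t)\|_\infty\},
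\]
so $x_j\ge\Psi_j'(w)$. By \eqref{phi}, \eqref{slack} and \eqref{b},
\[
x_j\ge\sum_k(\phi(w_k)-\ip{w_k}{b_k})\ge\Psi_j''(w)/8.
\]
Hence $x_j\ge\Psi_j(w)/9$. Lemma~\ref{Lproj}, (G2) and (G3) give
\[
\sum_{j,t}g_j(t)\le(27nd^{-3/2}+49nd^{-2}+1)D+2NT\epsilon .
\]
Finally, $49d^{-2}\le35d^{-3/2}$ and $f(L_0)\le NT(1+\epsilon^2)$. Since $D>D_*$, we have $D+3NT\epsilon\le2nd^{-3/2}D$ for large $n$. Summing the bounds on $x_j$ proves the lemma.
\end{proof}

The matrix $V=L-QL=\Delta-Q\Delta$ satisfies $V(t)=V(t)W(t)$. Let $a$ be a row of $E_0(t)$ indexed by $R(t)$, with support $\Lambda$, and let $v$ be the same row of $V(t)$. Define
\[
G=\|a\|_1-\|a-v\|_1,\qquad B=c_0(\kappa-1)\eta_-,
\]
and $\omega_j=\max\{1,\|w^j(t)\|_\infty\}$. Put $\xi_j=0$ if $|\Lambda|\le1$, and otherwise
\[
\xi_j=8B\sum_{k:\,\sigma(j,k)\ge\tau}\sigma(j,k)^2|W_{kj}(t)|.
\]

\begin{lemma}\label{Lrow}
$G\le\sum_{j\in\Lambda}\bigl(|a_j|(\omega_j-1)+\xi_j\bigr)$.
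\end{lemma}

\begin{proof}
Write $G=\sum_kG_k$ with $G_k=|a_k|-|a_k-v_k|$. Then $G_k\le\min\{|a_k|,|v_k|\}$ and $G_k\le2|a_k|-|v_k|$. In particular the claim holds if $\Lambda$ is empty.

Suppose $|\Lambda|\ge2$. For each sample $k$ put
\[
r_k=\max\{\tau,\sqrt{|v_k|/(8B)}\}
\]
and $J_k=\{j\in\Lambda:\sigma(j,k)<r_k\}$. Note that $k\in J_k$ when $k\in\Lambda$. Call $k$ \emph{heavy} if $|J_k|\ge2$. For heavy $k$, condition (ii) forces $r_k>\tau$, and then
\[
\sum_{j\in J_k}|a_j|\le4Br_k^2=|v_k|/2.
\]
Let $Z$ be the union of the sets $\{k\}\cup J_k$ over heavy $k$. Then
\[
\sum_{q\in Z}G_q\le\sum_{k\text{ heavy}}\Bigl(2\sum_{j\in J_k}|a_j|-|v_k|\Bigr)\le0.
\]
For $j\in\Lambda\setminus Z$ let $M_j=\{k\ne j:j\in J_k\}$. Each $k\in M_j$ has $J_k=\{j\}$. So the sets $M_j$ are disjoint from each other and from $\Lambda\cup Z$. Every $k\notin M_j\cup\{j\}$ has $\sigma(j,k)\ge\tau$ and $|v_k|\le8B\sigma(j,k)^2$.

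If instead $\Lambda=\{j\}$, take $Z=\emptyset$ and let $M_j$ contain all $k\ne j$.

In both cases let $\mu_j=\min\{|a_j|,|v_j|\}$ and $s_j=\sum_{k\in M_j}|v_k|$. Then $G\le\sum_{j\in\Lambda\setminus Z}(\mu_j-s_j)$. The identity $v_j=\sum_kv_kW_{kj}(t)$ gives $\mu_j\le\omega_js_j+\xi_j$. Therefore
\[
\mu_j-s_j\le\mu_j(1-1/\omega_j)+\xi_j\le|a_j|(\omega_j-1)+\xi_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
Sum Lemma~\ref{Lrow} over the rows in all the $R(t)$. Use (i), the disjointness in (ii), and $\kappa-1\le\alpha\sqrt T$. This gives $\sum G\le8c_0\eta_-\Psi(W)$.

Let $\Delta'$ be the part of $\Delta$ outside the rows $R(t)$. By Definition~\ref{red}, $D\le\|\Delta'\|_1/\beta_-$ and
\[
\|X-L\|_1-\|E_0\|_1\ge\tfrac12\|\Delta'\|_1-\sum G .
\]
With $\lambda=256/\eta_-$ we have $64nd^{-3/2}D\le\lambda\|\Delta'\|_1/4$ and $8c_0\eta_-\lambda<1/24$. Lemma~\ref{Lkey} now gives
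\begin{multline*}
\Phi(W)+\lambda\|X-L\|_1-f(L_0)-\lambda\|E_0\|_1\\
\ge\tfrac1{24}\Psi(W)+\tfrac\lambda4\|\Delta'\|_1\ge0.
\end{multline*}
So $(L_0,W_0)$ is a global minimizer.

Any minimizer has $\Psi(W)=0$ and $\Delta'=0$. Then $V=\Delta$ and $QL=L_0$, so $W$ is feasible for $L_0$ and $\Phi(W)\ge f(L_0)$. Also $\|X-L\|_1=\|E_0\|_1-\sum G$, and each $G\le0$ by Lemma~\ref{Lrow}. Hence $\Phi(W)=f(L_0)$ and each $G=0$. In particular $W$ is block-diagonal. By Lemma~\ref{Lclean}, its entries have modulus at most some $\omega<1$. Since $\Psi(W)=0$,
\[
|v_j|\le\omega\sum_{k\ne j:\,\sigma(j,k)<\tau}|v_k|.
\]
For $j\in\Lambda$, these index sets are disjoint and avoid $\Lambda$, by (ii). Thus $0=G\le-(1-\omega)\sum_{k\notin\Lambda}|v_k|$. So $v$ vanishes outside $\Lambda$, and then on $\Lambda$ as well. We conclude that $L=L_0$.
\end{proof}

\section{Proof of Theorem \ref{main}(b)}

\begin{proof}
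Let $\nu=\sum_t|R(t)|$ and $A=c_0\kappa\eta_-/200$. If $\kappa\le2$, place one error of size $A$ in each of the $\nu$ rows, on distinct samples, and apply Theorem~\ref{suff}.

If $\kappa>2$, then $T\ge5$ and $A\le c_0(\kappa-1)\eta_-/100$. Fix an integer $\ell\ge\kappa$. Assign to the rows disjoint sets of $\ell$ samples, chosen in advance. In each row put an error $A/\ell$ on each of its samples. Condition (i) holds. Condition (ii) holds with $2\tau=(50\ell)^{-1/2}$, provided that
\begin{equation}\label{spread}
(\diam J)^2\ge|J|/(100\ell)
\end{equation}
for every subset $J$ of an assigned set with $|J|\ge2$.

Condition on one element of $J$ and apply \eqref{ball} to the others. Use $T(s-1)/2\ge5s/4$ for $s\ge2$, and $\binom\ell s\le(e\ell/s)^s$. Then \eqref{spread} fails in a given row with probability at most
\[
\sum_{s=2}^\ell\binom\ell s\Bigl(\frac s{20\ell}\Bigr)^{5s/4}
\le\sum_{s=2}^\ell10^{-s}\sqrt{\frac s\ell}\le\frac1{\sqrt\ell}.
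\]
By Theorem~\ref{suff}, the error is uniquely corrected with probability at least $1-\nu/\sqrt\ell-o(1)$, for each fixed $\ell$. Letting $\ell$ grow sufficiently slowly with $n$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{detect}}

\begin{proof}
The support function of $P_{-j}$ at $z$ is the maximum, over $k\ne j$ in the cluster, of $(\sum_t\ip{z(t)}{l_k(t)}^2)^{1/2}$. By (G1), $r(P_{-j})\ge1-\epsilon^2/2$. The left side of \eqref{srccond} is a constant below one. This proves (a).

For (b), put $\lambda_*=256nd^{-3/2}$ and $y=n\lambda$. Over block-diagonal $W$, program \eqref{prog} splits into one program for each cluster.

\emph{Case 1: $\lambda\ge\lambda_*$.} Let the error be in row $i$ and sample $j$. Apply Theorem~\ref{suff} to each cluster alone, with $\beta_-=1$. For the first cluster and modality take $R=\{i\}$, which \eqref{coh} permits. Elsewhere take $R=\emptyset$ and the orthogonal projector. It follows that every block-diagonal feasible pair has objective at least $\sum_qf_q+\lambda_*|a|$ at $\lambda_*$, and hence at every $\lambda\ge\lambda_*$.

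Now take $L=X$. Under $W_0$, column $q$ of $X(1)$ has residual $a(1_{q=j}-(W_0)_{jq}(1))e_i$. The subspaces span $\R^m$. By (G4), $e_i$ is therefore a combination of samples other than $j$ and $q$, with coefficients of $\ell_1$ norm at most a constant $\Gamma$. Hence
\[
f(X)\le\sum_qf_q+\kappa\Gamma|a|(1+u_j(1)).
\]
By \eqref{usage}, $u_j(1)\le\sqrt n$ with probability tending to one. For large $n$, this solution then beats every block-diagonal pair.

\emph{Case 2: $\lambda<\lambda_*$.} For large $n$, the columns of each $X(t)$ have Euclidean norms in $[1/2,2]$. By \eqref{phi}, a block-diagonal pair has objective at least the sum, over the $PT$ blocks, of
\[
C_{I,t}=\|W^I(t)\|_1+\lambda\|X^I(t)-L^I(t)\|_1,
\]
where the superscript restricts to cluster $I$.

If $L^I(t)=0$, then $C_{I,t}\ge y/2$. Otherwise let $M>0$ be its largest column norm. A column of norm $s$ needs coefficients of $\ell_1$ norm at least $s/M$, and has error at least $(1/2-s)_+$. So
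\[
C_{I,t}\ge\max\bigl\{1,\ \tfrac n2\min(1/M,\lambda),\ \lambda(M-2)\bigr\}.
\]

Suppose $y<1/(2\sqrt m)$. Setting a block to zero costs at most $2y\sqrt m<1$. Then $L=0$, $W=0$ is strictly better than every other block-diagonal pair, and (b) holds.

Suppose $y\ge1/(2\sqrt m)$. Treating $M\le4$ and $M>4$ separately, every block has $C_{I,t}\ge\min\{y/2,n/8,\sqrt y/2\}$. Since $1/(2m^{1/4})\le\sqrt y\le16n$, every block-diagonal pair has objective at least
\begin{equation}\label{low}
PT\sqrt y/(256m^{1/4}).
\end{equation}
As a competitor, start from $L=X$ and replace $2m$ samples, in all modalities, by two copies of each of $he_1,\dots,he_m$. Represent each of these by its copy, and represent all other samples through them. By \eqref{phi}, the objective is at most
\[
T\bigl[2m+2N\sqrt m/h+2m\lambda(h+2\sqrt m)\bigr].
\]
Choose $h^2=N/(\lambda\sqrt m)$. Using $\lambda\le16\sqrt y$ and the lower bound on $y$, this is at most
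\[
T\sqrt y\,\bigl(68m^{3/2}+4m^{3/4}\sqrt P\bigr).
\]
For $P\ge2\cdot10^6m^2$ it is smaller than \eqref{low}, so no minimizer is block-diagonal. None of the events used depends on $\lambda$, which completes the proof.
\end{proof}

\end{document}
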